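\documentclass[aps,prb,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tU}{\tilde U}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{R\'enyi entropies with $0<\alpha\le 1$ share one growth rate in Haar-random
brickwork circuits and in the large-$q$ Floquet chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the entanglement spectrum generated from a product state by a one-dimensional
brickwork circuit of Haar-random gates, across a single cut and at depths $T$ before
saturation. We treat two settings: gates that are independent in time, for any fixed site
dimension $q$, and the Floquet circuit of Chan, De Luca and Chalker, with $q\to\infty$ taken
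before $T\to\infty$. In both we prove that all R\'enyi entropies with $0<\alpha\le1$ grow at
the same rate, and that this rate is strictly below the one for $\alpha=0$. The cause is a
collapse of the spectrum. If the number of Schmidt states retained grows at any exponential
rate strictly between these two, the discarded weight is $e^{-\Theta(T^2)}$. We also show that
a typical non-zero eigenvalue of the reduced density matrix is
$q^{-T}e^{-[\kappa/2+o(1)]T^2}$, where $\kappa>0$ is a single-gate average, equal to one at
$q=\infty$. This last result holds for the Floquet circuit at finite $q$ as well.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{intro}

The entanglement between two halves of a quantum system is described by a whole spectrum, and
different R\'enyi entropies $S_\alpha$ probe different parts of it. Those with $\alpha>1$ are
sensitive to the largest eigenvalues of the reduced density matrix. Those with $\alpha<1$ are
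sensitive to the many small ones. They bound the error made in truncating a matrix product
state, which the von Neumann entropy in general does not \cite{VC,Schuch}. Exact calculations
for generic chaotic systems mostly rely on replicas, and so concern integer $\alpha\ge2$. The
purpose of this paper is to find out what happens on the other side of $\alpha=1$.

Our starting point is the Floquet circuit solved by Chan, De Luca and Chalker \cite{CDC} in the
limit of large site dimension $q$. After $t$ periods the reduced density matrix of a half-chain
has $q^{2t}$ non-zero eigenvalues. For $\alpha=2,3$ they found
$\langle e^{(1-\alpha)S_\alpha}\rangle\sim f_\alpha(t)\,q^{-2(\alpha-1)t}$, where $f_2(t)=4^t$
and $f_3(t)$ grows as $(2+3/\sqrt2)^{2t}$. They observed that these prefactors carry
information about how the eigenvalues are distributed. Growth rates that depend on $\alpha$
were also derived by Zhou and Nahum \cite{ZN} for circuits that are random in time
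\cite{NRVH,NVH,vK}. Together with numerical work, this has led to a picture in which entropies
with smaller index grow faster, and in which the entanglement energies (minus the logarithms of
the eigenvalues) fill a band that widens linearly in time \cite{Chang,GL}. Since $S_0$ grows at
the largest rate that the circuit allows, one may ask how the rate climbs to this value as
$\alpha$ is lowered from one to zero.

We show that it does not climb. For the Floquet circuit at large $q$, and for the random circuit
at every $q$, the rate is constant on $0<\alpha\le1$ and jumps at $\alpha=0$. Behind this lies a
second scale in the spectrum. At depth $T$ the eigenvalues that carry the weight are
exponentially small in $T$, but almost all the others are exponentially small in $T^2$, and so is
their sum. The main idea of the proof is simple. Read in the spatial direction, the circuit is a
product of matrices. It contains of order $T$ independent bottlenecks, and we can truncate at
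each of them. The ranks retained at different bottlenecks add, while the errors multiply. This
is a quantum version of an argument of Kesten \cite{Kesten} for first-passage percolation.

The results have some limits. The statements about growth rates and truncation are not claimed
for the Floquet circuit at fixed $q$, where weak links are expected to make the growth sublinear
\cite{NRH}. We bound the common rate but do not evaluate it. We also do not show that the range
of indices with this rate ends exactly at $\alpha=1$.

Section~\ref{results} contains the definitions and three theorems. In Sec.~\ref{method} we set
up the spatial reading of the circuit and prove the lemma on bottlenecks. In Sec.~\ref{eval} we
derive the theorems, and in Sec.~\ref{sum} we discuss related work and open questions. Four
appendices supply the remaining proofs.

\section{Model, observables and results}\label{results}

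Take a chain with an even number $L$ of sites, each of dimension $q\ge2$. Label the bonds by
integers $y$, with the centre at $y=0$ and the ends at $y=\pm L/2$. Let $A$ and $B$ be the left
and right halves. The circuit has layers $r=1,\dots,T$, and layer $r$ has a $q^2\times q^2$
unitary gate on every internal bond with $y\equiv T-r \pmod 2$. The last layer therefore crosses
the centre. (For a cut of the other parity the last layer has no effect, and $T$ is replaced by
$T-1$.)

Each gate is Haar distributed. In the \emph{random circuit} all gates are independent. In the
\emph{Floquet circuit} \cite{CDC}, gates on the same bond are equal and gates on different bonds
are independent, and $t$ periods correspond to $T=2t$. Ensemble averages are written
$\langle\ldots\rangle$. The initial state is a fixed product over sites, and we assume throughout
that $L\ge2T$.

The reduced density matrix $\rho_A$ then has rank at most $q^T$, and its non-zero spectrum does
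not depend on $L$. Let $\nu_T$ be the empirical distribution of the numbers $x=q^T\lambda$, where
$\lambda$ runs over the $q^T$ largest eigenvalues. It is a probability measure with mean one. We
measure the R\'enyi entropies by their deficits
\be\label{Ddef}
D_\alpha\equiv T\ln q-S_\alpha=\frac{1}{\alpha-1}\ln\int x^\alpha\,d\nu_T\,,\qquad
D_1=\int x\ln x\,d\nu_T\,,
\ee
which are non-negative and non-decreasing in $\alpha$. Our other observable is the weight
discarded when only the largest fraction $z$ of these eigenvalues is retained. If $x(u)$ is the
decreasing quantile function of $\nu_T$, this is
\be\label{epsdef}
\varepsilon(z)=\int_z^1x(u)\,du\,,
\ee
with $\varepsilon(z)=0$ for $z\ge1$.

\subsection{Limiting spectrum and typical eigenvalues}

\begin{theorem}\label{thm1}
(a) As $q\to\infty$ at fixed $T$, the measure $\nu_T$ converges in probability, together with
all its moments, to a deterministic measure of compact support. The limit is the same for the
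Floquet and the random circuit, and it satisfies
\be\label{logmean}
\int\ln x\,d\nu_T=-\tfrac12T(T+1)\qquad(q=\infty)\,.
\ee
(b) For either circuit, at fixed $q\ge2$ or at $q=\infty$,
\be\label{typical}
\lim_{T\to\infty}\Big\langle\int\Big|\frac{\ln x}{T^2}+\frac{\kappa}{2}\Big|\,d\nu_T\Big\rangle=0\,.
\ee
The constant $\kappa\in(0,\infty)$ depends only on $q$. It is given by Eq.~\eqref{kappa}, and
$\kappa=1$ at $q=\infty$.
\end{theorem}

Here and below, $q=\infty$ means that quantities are evaluated on the limiting measure of part
(a). The prefactors $f_\alpha(t)$ of Ref.~\cite{CDC} are its moments. Although all eigenvalues are
of the same order in $q$, Eq.~\eqref{logmean} shows that the spectrum is far from flat. The
geometric mean of the limiting measure is smaller than its arithmetic mean by exactly
$e^{-t(2t+1)}$, which is one factor of $e$ for each gate in the past light cone of the cut. At
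finite $q$, part (b) shows that the band of entanglement energies extends to order $T^2$.

\subsection{Truncation error}

\begin{theorem}\label{thm2}
Consider the random circuit at fixed $q\ge2$, or either circuit at $q=\infty$. There is a
constant $\sigma\in(0,\ln2]$, depending only on $q$, with the following properties.

(a) For $0<s<\sigma$ there is a $c>0$ such that, for all large $T$,
\be\label{tail}
\langle\varepsilon(e^{-sT})\rangle\le e^{-cT^2}\,.
\ee
Moreover $\varepsilon(e^{-sT})\ge e^{-\kappa T^2}$ with probability tending to one.

(b) For $s>\sigma$, $\langle\varepsilon(e^{-sT})\rangle\to1$ as $T\to\infty$.
\end{theorem}

The constant $\sigma$ is defined in Eq.~\eqref{sigma}, and at $q=\infty$ it lies between $1/4$ and
$\ln2$. The theorem says that about $q^Te^{-\sigma T}$ Schmidt states are needed to capture any
fixed share of the weight, and that an arbitrarily small increase in the exponent reduces the
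error to $e^{-cT^2}$.

\subsection{R\'enyi entropies}

\begin{theorem}\label{thm3}
In the settings of Theorem~\ref{thm2}, let $\alpha\in(0,1]$ be fixed or depend on $T$. Then, in
$L^1$ as $T\to\infty$,
\be\label{plateau}
\frac{D_\alpha}{T}\to
\begin{cases}\sigma&\text{if }\alpha T\to\infty\,,\\ 0&\text{if }\alpha T\to0\,.\end{cases}
\ee
For fixed $0<\alpha<1$ the averaged moments have the same rate:
$T^{-1}\ln\langle\int x^\alpha d\nu_T\rangle\to-(1-\alpha)\sigma$.
\end{theorem}

For the random circuit this gives $S_\alpha/T\to\ln q-\sigma$ for every $0<\alpha\le1$, while
$S_0=T\ln q$ almost surely. The crossover between the two rates is confined to
$\alpha\sim1/T$. By contrast, if entanglement is carried across the cut by independent copies of
a pair whose Schmidt spectrum is not flat, the rate is strictly decreasing in $\alpha$.

For the Floquet circuit at $q=\infty$ we can set our result beside those of Ref.~\cite{CDC}:
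\be
\lim_{t\to\infty}\frac{\ln f_\alpha(t)}{2t(\alpha-1)}=
\begin{cases}
\sigma&0<\alpha<1\,,\\
\ln2\approx0.693&\alpha=2\,,\\
\frac12\ln(2+3/\sqrt2)\approx0.708&\alpha=3\,.
\end{cases}
\ee
No function analytic on $\alpha>0$ takes all these values.

\section{Dual gates and ensemble averaging}\label{method}

\subsection{Triangles and rectangles}\label{geometry}

We say that the wires leaving layer $r$ are at \emph{level} $r$. A gate $U$ in layer $r$ has two
wires on its left and two on its right, at levels $r-1$ and $r$. Using the left wires as row
labels and the right wires as column labels gives the dual gate \cite{BKP}
\be\label{dual}
\tU_{l'l,\,m'm}=U_{l'm',\,lm}\,,
\ee
which acts on these two levels. Both ensembles are invariant under a change of basis at each
site, so we take the initial state to be $|0\cdots0\rangle$. For a gate acting on this state we
define instead $\tU_{l',m'}=\sqrt q\,U_{l'm',00}$, which acts on level $1$ only. Let $\tr$ be the
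normalised trace and let $\|X\|_2^2=\tr XX^\dagger$. Then $\|\tU\|_2=1$ in both cases.

Give the gate on bond $y=i-j$ in layer $r=T-i-j$ the coordinates $(i,j)$. Gates with $i<0$ or
$j<0$ amount to final unitaries on $A$ and on $B$, and do not affect the spectrum. A triangle of
$T(T+1)/2$ gates remains. Let $M_T$ be the product of its dual gates in order of increasing $y$,
acting on levels $1,\dots,T$. Matrix multiplication performs exactly the contractions of the
circuit, so the state produced by the triangle, viewed as a matrix between $A$ and $B$, is
$q^{-T/2}M_T$. Hence $\|M_T\|_2=1$, and $\nu_T$ is the eigenvalue distribution of
$M_TM_T^\dagger$.

We also need rectangles. Let $M_{a,b}$ be the ordered product of independent dual gates of the
form \eqref{dual} with $0\le i<a$ and $0\le j<b$. It acts on $a+b$ levels, and it is the identity
if $ab=0$. Its entries are those of a unitary on $a+b$ sites, so $\|M_{a,b}\|_2=1$. Rectangles
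describe operator entanglement. Regard a circuit of depth $a+b-1$ as a unit vector in the product
of its output and input spaces. Cut the outputs at bond $0$ and the inputs at bond $a-b$. Gates
with $i<0$ or $j<0$ can be absorbed into unitaries on the two sets of outputs. The remaining gates
with $i\ge a$ or $j\ge b$ can be absorbed into unitaries on the two sets of inputs. The reduced
density matrix for this cut therefore has the non-zero spectrum of
$q^{-a-b}M_{a,b}M_{a,b}^\dagger$.

These products can be grouped into blocks. Suppose that two gates share a level. They are then on
different bonds, and if $(i,j)$ is to the left of $(i',j')$ we have $i\le i'$ and $j\ge j'$.
Divide the $i$ and $j$ axes into consecutive intervals, numbered by $I$ and $J$. If the two gates
lie in different blocks $(I,J)$, the value of $I-J$ is strictly larger for the second. It follows
that blocks with the same value of $I-J$ act on disjoint levels, and that we may multiply the
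blocks in order of increasing $I-J$. We call the blocks with one value of $I-J$ a \emph{column}.

\subsection{Weighted spectrum}

For a random matrix $M$ with $\|M\|_2=1$, let $\nu_M$ be the eigenvalue distribution of
$MM^\dagger$, and define $\varepsilon_M$ as in Eq.~\eqref{epsdef}. Let $\xi(M)=\ln x$, where $x$
has the law $x\,\langle d\nu_M(x)\rangle$. In words, we draw the gates and then draw a Schmidt
state with probability equal to its weight. We use $\PP$ and $\EE$ for this law, and write
$\xi_T=\xi(M_T)$ and $\xi_{a,b}=\xi(M_{a,b})$. In particular $\EE\,\xi_T=\langle D_1\rangle$.

We use three properties of $\xi$. First, for a tensor product of independent matrices it is a sum
of independent terms. Second,
\be\label{mom}
\EE\,e^{-\xi(M)}\le1\,,\qquad\EE\,e^{\xi_T}\le2^T\,,\qquad\EE\,e^{\xi_{a,b}}\le2^{a+b}\,.
\ee
The first bound is immediate. The others hold for the random circuit and are derived in
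Appendix~\ref{walls}. Third,
\be\label{link}
\PP[\xi(M)\le u]\le\langle\varepsilon_M(z)\rangle+ze^u\,,
\ee
because the retained eigenvalues that do not exceed $e^u$ have total weight at most $ze^u$.

\subsection{Independent bottlenecks}

Call a random matrix $X$ \emph{isotropic} if $\langle XX^\dagger\rangle$ and
$\langle X^\dagger X\rangle$ are multiples of the identity. For independent isotropic matrices,
averaging one factor at a time gives
\be\label{mult}
\big\langle\|X_1\cdots X_n\|_2^2\big\rangle=\prod_m\big\langle\|X_m\|_2^2\big\rangle\,.
\ee
Let $X$ be a product of distinct dual gates of the random circuit. A unitary on any one level on
which $X$ acts, applied from the left or from the right, can be absorbed into a gate and so leaves
the law of $X$ unchanged. The same is then true of $Xh(X^\dagger X)$ for any bounded function $h$.
By Schur's lemma both matrices are isotropic. Equation~\eqref{mult} also gives
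$\langle\|X\|_2^2\rangle=1$.

\begin{lemma}\label{lem1}
Let $M$ be a triangle or a rectangle of the random circuit. Suppose that
$M=X_0C_1X_1\cdots C_kX_k$, where the factors are products of disjoint sets of dual gates and each
$C_m$ is a tensor product of rectangles. Then for every real $u$,
\be\label{cuts}
\big\langle\varepsilon_M(ke^{-u})\big\rangle\le\prod_{m=1}^k\PP[\xi(C_m)\le u]\,.
\ee
\end{lemma}

\begin{proof}
Split the singular value decomposition of $C_m$ as $C_m^>+C_m^\le$, according to whether the
squared singular value exceeds $e^u$. Since $\|C_m\|_2=1$, the rank of $C_m^>$ is at most a
fraction $e^{-u}$ of the dimension. The other part is isotropic, with
$\langle\|C_m^\le\|_2^2\rangle=\PP[\xi(C_m)\le u]$. Let $M'$ be the product with every $C_m$
replaced by $C_m^\le$. Making the replacements one at a time expresses $M-M'$ as a sum of $k$ terms,
each containing a factor $C_m^>$. Its rank is therefore at most a fraction $ke^{-u}$ of the
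dimension. Truncation of the singular value decomposition is the best approximation of a given
rank, so $\varepsilon_M(ke^{-u})\le\|M'\|_2^2$. Now apply Eq.~\eqref{mult}.
\end{proof}

In Appendix~\ref{largeq} we show that the spectra of triangles and rectangles converge as
$q\to\infty$, together with $\langle\varepsilon_M(z)\rangle$, the law of $\xi$, and the means of
$\xi$ and $e^\xi$. Equations~\eqref{mom}, \eqref{link} and \eqref{cuts} therefore hold at $q=\infty$
as well.

\section{Derivation of results}\label{eval}

Theorem~\ref{thm1}(a) is proved in Appendix~\ref{largeq}. It shows that the two circuits agree at
$q=\infty$, so after Sec.~\ref{typsec} we need only consider the random circuit.

\subsection{Typical eigenvalues}\label{typsec}

Determinants multiply. For either circuit at finite $q$, therefore,
\be\label{det}
\int\ln x\,d\nu_T=\sum_g\tr\ln\tU_g\tU_g^\dagger\,,
\ee
where $g$ runs over the triangle. The function $\det\tU$ is real-analytic on the unitary group. It
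does not vanish identically: take the swap gate or, in the first layer, a gate that prepares a
maximally entangled pair. Hence $\ln|\det\tU|$ is integrable, and $\rho_A$ has rank $q^T$ almost
surely. For a gate of the form \eqref{dual}, define
\be\label{kappa}
\kappa=-\big\langle\tr\ln\tU\tU^\dagger\big\rangle\,.
\ee
This is positive by Jensen's inequality, since $\tU$ is not almost surely unitary. At $q=\infty$ we
evaluate it on the limiting spectrum of one gate, which gives $\kappa=1$
(Appendix~\ref{largeq}). Let $Z=T^{-2}\ln x$, with $x$ drawn from $\langle\nu_T\rangle$. By
Eq.~\eqref{det}, or by Eq.~\eqref{logmean} at $q=\infty$, the mean of $Z$ tends to $-\kappa/2$.

To show concentration, write $M_T=G_1\cdots G_n$ with $n=2T-1$, where each $G_m$ is the tensor
product of the dual gates on one bond. H\"older's inequality for Schatten norms, which is valid for
all $p>0$ \cite{FackKosaki}, states that $\tr|M_T|^{p/n}\le\prod_m(\tr|G_m|^p)^{1/n}$. With
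$p=2\theta$ and $0<\theta<1$ it gives
\be
\int x^{\theta/n}\,d\nu_T\le\prod_g\big[\tr(\tU_g\tU_g^\dagger)^\theta\big]^{1/n}\,.
\ee
Every factor is at most one, so we may drop those from the first layer. In either circuit each
independent gate then appears with total exponent at most one. Jensen's inequality yields
\be\label{holder}
\Big\langle\int x^{\theta/n}\,d\nu_T\Big\rangle\le\gamma(\theta)^{T(T-1)/(2n)}\,,\qquad
\gamma(\theta)=\big\langle\tr(\tU\tU^\dagger)^\theta\big\rangle\,,
\ee
and this bound passes to $q=\infty$. By monotone convergence,
$\gamma(\theta)=1-\kappa\theta+o(\theta)$ as $\theta\to0$. Given $\delta>0$, fix $\theta$ with
$\gamma(\theta)\le e^{-(\kappa-\delta)\theta}$. Markov's inequality then shows that the probability
of $Z>-\kappa/2+\delta$ is at most $e^{-\theta\delta T/4+O(1)}$. The positive part of $Z$ has mean
at most $T^{-2}$, because $\ln x\le x$. So the positive part of $Z+\kappa/2$ has mean tending to
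zero. The mean of $Z+\kappa/2$ also tends to zero, and Eq.~\eqref{typical} follows.

\subsection{The common rate}\label{ratesec}

Let $d(a,b)=\EE\,\xi_{a,b}=\langle\tr\eta(M_{a,b}M_{a,b}^\dagger)\rangle$, with $\eta(x)=x\ln x$.
This is the mean deficit of the von Neumann operator entanglement. It is symmetric in $a$ and $b$,
and $0\le d(a,b)\le(a+b)\ln2$ by Eq.~\eqref{mom}.

Dividing a rectangle into four blocks gives $M_{a+a',b+b'}=XCX'$, where $C$ is a tensor product of
independent copies of $M_{a,b}$ and $M_{a',b'}$. The function $\tr\eta$ is convex on positive
matrices, and $\langle X^\dagger X\rangle=\langle X'X'^\dagger\rangle=\openone$. Averaging first over
$X$ and then over $X'$, we find
\be
\big\langle\tr\eta(X'^\dagger C^\dagger X^\dagger XCX')\big\rangle
\ge\big\langle\tr\eta(CX'X'^\dagger C^\dagger)\big\rangle
\ge\big\langle\tr\eta(CC^\dagger)\big\rangle\,.
\ee
Thus $d(a+a',b+b')\ge d(a,b)+d(a',b')$, at finite $q$ and hence at $q=\infty$. By Fekete's lemma we
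can define
\be\label{sigma}
\Sigma(a,b)=\lim_{n\to\infty}\frac{d(na,nb)}{n}=\sup_n\frac{d(na,nb)}{n}\,,\qquad
\sigma=\tfrac12\Sigma(1,1)\,.
\ee
We have $0<d(1,1)/2\le\sigma\le\ln2$, and $d(1,1)=1/2$ at $q=\infty$ (Appendix~\ref{largeq}).

Superadditivity also gives $\Sigma(a+1,b-1)+\Sigma(a-1,b+1)\le\Sigma(2a,2b)=2\Sigma(a,b)$. On a line
$a+b=K$ with $K$ even, $\Sigma$ is therefore concave and symmetric. It vanishes at the ends and takes
its maximum $K\sigma$ at the centre.

\subsection{Truncation error}

Let $0<s<s'<\sigma$. Choose an integer $n$ and a number $\theta\in(0,1)$ such that
$(1-\theta)\,d(n,n)>2ns'$. Tile the triangle with $n\times n$ blocks, numbered from $(0,0)$. The block
$(I,J)$ is complete and avoids the first layer if $(I+J+2)n\le T$. Put
\be
k=\lfloor\theta T/n\rfloor\,,\qquad h=\lfloor(1-\theta)T/(2n)\rfloor\,.
\ee
For $m=1,\dots,k$, the $h$ blocks $(J+m,J)$ with $0\le J<h$ satisfy this condition and lie in one
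column. Let $C_m$ be their tensor product, and collect all other gates into the factors $X_m$ of
Lemma~\ref{lem1}.

Now $\xi(C_m)$ is a sum of $h$ independent copies of $\xi_{n,n}$, and its mean exceeds $s'T$ by an
amount proportional to $T$. Since $\EE\,e^{-\xi_{n,n}}$ is finite, Chernoff's bound gives
$\PP[\xi(C_m)\le s'T]\le e^{-c'T}$ for some $c'>0$ and all large $T$. By Lemma~\ref{lem1},
\be
\big\langle\varepsilon(ke^{-s'T})\big\rangle\le e^{-c'kT}\,.
\ee
Here $k$ is proportional to $T$, and $ke^{-s'T}\le e^{-sT}$ for large $T$. This proves
Eq.~\eqref{tail}.

For the lower bound we use Eq.~\eqref{typical}. With probability tending to one, at least half of the
mass of $\nu_T$ lies above $e^{-3\kappa T^2/4}$. In that case
$\varepsilon(e^{-sT})\ge(\frac12-e^{-sT})e^{-3\kappa T^2/4}$, which exceeds $e^{-\kappa T^2}$ for large
$T$. This completes part (a) of Theorem~\ref{thm2}.

For part (b) we need to know that a product initial state offers no narrower bottleneck than a column
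of squares.

\begin{lemma}\label{lem2}
For the random circuit, at fixed $q$ or at $q=\infty$, and for every $s>\sigma$, we have
$\PP[\xi_T>sT]\to0$ as $T\to\infty$.
\end{lemma}

This is what the membrane picture \cite{JHN} predicts, and we prove it in Appendices~\ref{rect} and
\ref{product}. Given $s>\sigma$, take $\sigma<s'<s$. Equation~\eqref{link} gives
$\langle\varepsilon(e^{-sT})\rangle\ge\PP[\xi_T\le s'T]-e^{-(s-s')T}$, which tends to one.

\subsection{R\'enyi entropies}

We start with the upper bound on the deficit. For $s>\sigma$, Eq.~\eqref{mom} gives
$\EE\,\xi_T\le sT+T\,\PP[\xi_T>sT]+(2/e)^T$. Since $D_\alpha\le D_1$, Lemma~\ref{lem2} implies
\be\label{Dupper}
\limsup_{T\to\infty}\,\langle D_\alpha\rangle/T\le\sigma\,.
\ee

For the lower bound, let $0<s<\sigma$ and $\alpha<1$. Concavity of $x^\alpha$, applied separately to
the retained and the discarded eigenvalues, gives
$\int x^\alpha d\nu_T\le z^{1-\alpha}+\varepsilon(z)^\alpha$. Take $z=e^{-sT}$ and use
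Eq.~\eqref{tail}. If $\alpha T\to\infty$, then for large $T$
\be\label{Dlower}
\Big\langle\int x^\alpha\,d\nu_T\Big\rangle\le e^{-(1-\alpha)sT}+e^{-c\alpha T^2}\le2e^{-(1-\alpha)sT}\,.
\ee
For $\alpha\le1/2$, Markov's inequality shows that $D_\alpha\ge sT-2\ln T$ with probability at least
$1-2/T$. By monotonicity the same holds for $1/2<\alpha\le1$. As $D_\alpha\ge0$ and $s<\sigma$ is
arbitrary, the positive part of $\sigma-D_\alpha/T$ has mean tending to zero. With Eq.~\eqref{Dupper},
this proves the first line of Eq.~\eqref{plateau}.

The statement about averaged moments follows from Eq.~\eqref{Dlower} in one direction. In the other it
follows from Eq.~\eqref{Dupper} and
$\langle e^{-(1-\alpha)D_\alpha}\rangle\ge e^{-(1-\alpha)\langle D_\alpha\rangle}$.

Finally, Jensen's inequality gives $(1-\alpha)D_\alpha\le-\alpha\int\ln x\,d\nu_T$. The right side has
mean $O(\alpha T^2)$ by Sec.~\ref{typsec}. This is $o(T)$ if $\alpha T\to0$, which proves the second
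line of Eq.~\eqref{plateau}.

\section{Summary and outlook}\label{sum}

We have shown that the R\'enyi entropies with $0<\alpha\le1$ share one growth rate, in the Haar-random
circuit at every $q$ and in the Floquet circuit at $q=\infty$. Beyond the Schmidt states counted by the
von Neumann entropy, the spectrum falls to a scale set by the space-time volume of the light cone.

Several earlier results are related to this one. Entanglement growth has been connected with minimal
cuts and directed polymers \cite{NRVH,ZN}, where the disorder comes from the choice of circuit. In our
argument the random variable includes the choice of Schmidt state, and so it survives at $q=\infty$,
where the spectrum does not fluctuate between samples. For random tensor networks with two competing
minimal cuts, Cheng \emph{et al.} \cite{Cheng} showed that the spectrum is governed by a minimum over
the two. Dong, Kudler-Flam and Rath \cite{Dong} found that competing surfaces change the holographic
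prescription for $\alpha<1$. Here the number of competing cuts grows with time, and this is what
flattens the rate. The exponent $T^2$ matches the one for upper tails of planar first-passage times
\cite{Kesten}. Zhou and Harrow \cite{ZH} proved that a maximal von Neumann rate requires dual-unitary
gates. For Haar gates we find that the shortfall is undiminished as $\alpha\to0^+$. Transitions in
$\alpha$ also arise when one eigenvalue is of order one \cite{Grover}, but that mechanism is absent
here.

Some questions remain open. One is the value of $\sigma$ at $q=\infty$. Another is whether the rate
begins to vary as soon as $\alpha$ exceeds one. A third is the form of the crossover at
$\alpha\sim1/T$. The analogy with first-passage percolation also suggests that $\xi_T$ has fluctuations
of order $T^{1/3}$ even at $q=\infty$, but we have no proof of this. It would be interesting to know
whether chaotic systems without randomness have the same plateau. The step that would need replacing is
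Eq.~\eqref{mult}, which says that errors at different bottlenecks multiply.

\appendix

\section{The large-$q$ limit}\label{largeq}

We use the Weingarten formula \cite{CS}. The average of $m$ entries of a Haar unitary of size $q^2$,
times $m$ conjugate entries, is a sum over two pairings of entries with conjugates. A pairing $\pi$
identifies the output labels and a pairing $\pi'$ identifies the input labels. The coefficient is
$q^{-2m}[\delta_{\pi\pi'}+o(1)]$ as $q\to\infty$. The average vanishes if the numbers of entries and
conjugates differ.

Consider, for either circuit, a product of normalised traces of words in the letters $\tU_g$ and
$\tU_g^\dagger$. For each trace, and each level on which its word acts, draw a polygon. Its sides are
the letters acting on that level, in order, and its corners carry the summed labels. Each letter gives
one side for its outputs. Unless it acts on the initial state, it also gives one side for its inputs.

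A term in the Weingarten formula glues output sides according to $\pi$ and input sides according to
$\pi'$. In the Floquet circuit an input side may be paired with the inputs of a first-layer letter. It
then stays unglued, and the labels at its two corners are fixed to $0$. The result is a surface with
$n_F$ polygons, $n_E$ glued edges, $n_B$ boundary edges and $n_V$ interior vertices. Its Euler
characteristic is $\chi=n_V-n_E+n_F$.

If there are $2m$ letters, of which $n_1$ act on the initial state, then $2n_E+n_B=4m-n_1$. The
Weingarten coefficients, the factors $\sqrt q$, the label sums and the normalisation of the traces
together give
\be
q^{-2m+n_1/2+n_V-n_F}\,[\delta_{\pi\pi'}+o(1)]=q^{\chi-2n_F-n_B/2}\,[\delta_{\pi\pi'}+o(1)]\,.
\ee
Each component of the surface contributes at most $2$ to $\chi$. A term therefore survives only if
$\pi=\pi'$ and every polygon closes on itself to form a sphere. Paired letters then belong to the same
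trace and the same layer, as well as to the same bond. So the limit factorises over traces. For one
trace it counts the pairings of each $\tU_g$ with a $\tU_g^\dagger$, for the same space-time position
$g$, that are non-crossing on every level. This count is the same for both circuits. It describes a
mixture of free and commuting circular elements, of the kind known from other tensor matrix models
\cite{CC}.

Let $M$ be a triangle or a rectangle with $N$ gates. Factorisation shows that the variance of
$\tr(MM^\dagger)^n$ tends to zero. Its limit is at most $4^{nN}$, since the $2n$ letters of each gate
are paired without crossings. These limits are therefore the moments of a unique measure, which has
compact support, and $\nu_M$ converges to it in probability. The averaged moments are bounded in $q$,
so $\int h\,d\nu_M$ converges in probability and in mean for every continuous $h$ of polynomial growth.
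This covers the law of $\xi$ and the means of $\xi$ and $e^\xi$. The quantile functions converge in
$L^1$, so $\varepsilon_M(z)$ converges too.

For a single gate the limiting moments are the Catalan numbers. The limit is the Marchenko--Pastur law
on $[0,4]$, under which $\ln x$ has mean $-1$ and $x\ln x$ has mean $1/2$.

It remains to prove Eq.~\eqref{logmean}. The limits of traces of words define a tracial state $\tau$ on
polynomials in symbols $c_g,c_g^*$. These symbols act as bounded operators in the GNS representation.
Indeed, if $\tau(P^*P)=1$ and $n$ is a power of two, the Cauchy--Schwarz inequality gives
\be
\tau(P^*c_g^*c_gP)\le\tau\big(P^*(c_g^*c_g)^nP\big)^{1/n}
\le\big[\tau\big((c_g^*c_g)^{2n}\big)\,\tau\big((PP^*)^2\big)\big]^{1/(2n)}\,,
\ee
and the right side tends to $4$. The $c_g$ thus generate a von Neumann algebra with a faithful normal
tracial state. On such an algebra the Fuglede--Kadison determinant $\exp\tau(\ln|X|)$ is multiplicative
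\cite{FK,HS}. It equals $e^{-1/2}$ for each $c_g$, and the limit of $M_T$ is a product of $T(T+1)/2$ of
them. This gives Eq.~\eqref{logmean}.

\section{Domain walls for second moments}\label{walls}

Here we consider the random circuit at finite $q$. Let $F_Y$ exchange two copies of the sites in a set
$Y$. A \emph{wall} of $Y$ is an internal bond with exactly one of its two sites in $Y$. Put
$\beta=2q/(q^2+1)$, and note that $\beta\le2/q$ and $\beta\le q^{-1/4}$ for all integers $q\ge2$.
Averaging over conjugation by two copies of a gate leaves $F_Y$ unchanged unless there is a wall on the
bond of that gate. If there is, the wall moves one step to the left or to the right, with weight
$\beta/2$ for each choice \cite{NVH,vK}.

Evolving $F_A$ backwards gives $\langle\Tr\rho_A^2\rangle=\beta^T$, so
$\EE\,e^{\xi_T}=(q\beta)^T\le2^T$. For an operator $V$, regarded as a vector with components
$q^{-L/2}V_{\rm out,in}$, the purity of the outputs in $A$ together with the inputs in $Y$ is
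\be\label{oppurity}
q^{-2L}\Tr\big[F_A\,V^{\otimes2}F_Y\,V^{\dagger\otimes2}\big]\,.
\ee
For a rectangle, the wall of $A$ makes $a+b-1$ steps and then, by parity, misses the wall of $Y$. Since
$q^{-2L}\Tr F_{Y'}F_Y\le1/q$ for $Y'\ne Y$, the mean purity is at most $\beta^{a+b-1}/q$. Multiplying by
$q^{a+b}$ completes the proof of Eq.~\eqref{mom}.

Next let $\phi$ be the state after $\ell+1$ layers. We start any end site that the first layer misses in
a Haar-random state. This does not affect $\nu_T$, and it makes the average of $\phi\phi^\dagger$ equal
to $q^{-L}\openone$. We claim that
\be\label{weights}
\big\langle(\phi\phi^\dagger)^{\otimes2}\big\rangle=q^{-2L}\sum_Yw(Y)F_Y\,,\qquad w\ge0\,,\qquad
\sum_{Y\text{ with }p\text{ walls}}w(Y)\le2(L\beta^\ell)^p\,,
\ee
where no set $Y$ in the sum has a wall on a bond used by layer $\ell+1$.

The argument follows Dalzell, Hunter-Jones and Brand\~ao \cite{DHB}. After one layer the state is a
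product of Haar-random vectors, so all sets with no wall on a bond of that layer have equal weight. In
each later layer every wall takes one step. Two walls that arrive on the same bond annihilate, and a
wall that reaches an end disappears. A history with $p$ surviving walls is determined by their paths
together with the history, without survivors, that remains when these paths are erased. The weights
multiply, and the sum over one surviving path is at most $L\beta^\ell$. The histories without survivors
have total weight $2w(\emptyset)$, by the symmetry between $Y$ and its complement. Taking the trace gives
$\sum_Yw(Y)q^{-|Y|}=1$, so $w(\emptyset)\le1$. This proves Eq.~\eqref{weights}.

\section{Concentration for rectangles}\label{rect}

We show that for fixed $a,b\ge1$, at fixed $q$ or at $q=\infty$,
\be\label{aep}
\xi_{ka,kb}/k\to\Sigma(a,b)\quad\text{in }L^1\text{ as }k\to\infty\,.
\ee
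Write $\Sigma$ for $\Sigma(a,b)$. Given $\delta>0$, choose $n$ with $d(na,nb)>n(\Sigma-\delta)$. Tiling
with $na\times nb$ blocks gives $M_{ka,kb}=X_0CX_1$, where $C$ is a tensor product of
$\lfloor k/n\rfloor$ independent copies of $M_{na,nb}$. Lemma~\ref{lem1} with one bottleneck, together
with Eq.~\eqref{link}, gives
\be
\PP[\xi_{ka,kb}\le k(\Sigma-2\delta)]\le\PP[\xi(C)\le k(\Sigma-\delta)]+e^{-k\delta}\,.
\ee
The right side tends to zero by the law of large numbers. The negative part of $\xi_{ka,kb}$ has mean at
most one, by Eq.~\eqref{mom}. Hence the positive part of $\Sigma-\xi_{ka,kb}/k$ has mean tending to zero.
Since $\EE\,\xi_{ka,kb}\le k\Sigma$ by Eq.~\eqref{sigma}, Eq.~\eqref{aep} follows.

\section{Product initial states}\label{product}

Here we prove Lemma~\ref{lem2}. We replace most of the circuit by a nearby operator that has no large
Schmidt coefficients, and then compute a mean purity over the earliest layers. Combining typical
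projectors with a second-moment calculation is the method of state merging \cite{HOW} and of random
tensor networks \cite{Hayden}. Simultaneous smoothing of nested subsystems is discussed in
Ref.~\cite{DF}.

We work at finite $q$, with estimates that are uniform in $q$. For the case $q=\infty$, the constants
$\Sigma$ and $\sigma$ below are those of the limit, and we send $q\to\infty$ at the end.

\subsection{Division of the circuit}

Fix an even integer $K\ge8$ with $\sigma+7/K<s$. For large $T$ put
\be
k=\lfloor T/(K+7)\rfloor\,,\qquad\ell=T-(K-1)k\,,\qquad L=4Kk\,,\qquad\Delta=k/(4K+1)\,.
\ee
Then $8k\le\ell<8k+K+7$. Also $L\ge2T$, so this choice of $L$ does not affect $\nu_T$. Write the final
state as $\psi=V\phi$, where $\phi$ is the state after $\ell+1$ layers and $V$ consists of the remaining
$(K-1)k-1$ layers. Let $V_0$ consist of $k$ auxiliary layers of new independent gates, arranged so that
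$VV_0$ is a brickwork circuit of depth $Kk-1$. The first layer of $V_0$ uses the even bonds, and its last
layer uses the same bonds as layer $\ell+1$. Let $\omega$ be $VV_0$ regarded as a unit vector.

For $|j|\le K$, let $\rho_j$ be the reduced density matrix of $\omega$ on the outputs in $A$ and the
inputs to the left of bond $2kj$. Put $a_j=K/2+j$ and $b_j=K/2-j$. For $|j|<K/2$ the spectrum of $\rho_j$
is given by the rectangle $M_{ka_j,kb_j}$, as in Sec.~\ref{geometry}. For $|j|\ge K/2$ all gates can be
absorbed, and the non-zero eigenvalues equal $q^{-2k|j|}$. Accordingly we define
\be
h_j=\begin{cases}Kk\ln q-k\Sigma(a_j,b_j)&|j|<K/2\,,\\ 2k|j|\ln q&|j|\ge K/2\,.\end{cases}
\ee
By Sec.~\ref{ratesec}, $h_j$ is even in $j$ and non-decreasing in $|j|$. Its extreme values are
$h_0=Kk(\ln q-\sigma)$ and $h_K=(L/2)\ln q$.

\subsection{Removal of large Schmidt coefficients}

Let $\Pi_j$ be the spectral projector of $\rho_j$ for the interval
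$[e^{-h_j-\Delta},e^{-h_j+\Delta}]$, and let $\omega'=\Pi_{-K}\cdots\Pi_K\,\omega$. A telescoping sum
gives $\|\omega-\omega'\|\le\sum_j\|(\openone-\Pi_j)\omega\|$, and so
\be\label{err}
\big\langle\|\omega-\omega'\|^2\big\rangle\le R_k\equiv(2K+1)\sum_{|j|<K/2}
\PP\big[\,|\xi_{ka_j,kb_j}-k\Sigma(a_j,b_j)|\ge\Delta\,\big]\,.
\ee

For a set $Y$ of inputs, let $\|\cdot\|_Y$ denote the largest Schmidt coefficient for the division that
has $A$ and $Y$ on one side. Let $H_j$ be the space of the segment of inputs between bonds $2k(j-1)$ and
$2kj$, for $-K<j\le K$. We claim that if $Y$ is a union of segments, then
\be\label{coarse}
\|\omega'\|_Y^2\le\exp\Big[k-h_K+\sum_{j\notin Y}(h_j-h_{j-1})\Big]\le e^{k-h_0}\,,
\ee
where the sum runs over the segments outside $Y$.

To see this, let $E_j$ be the range of $\Pi_j$, and let $\Gamma_j:E_j\to E_{j-1}\otimes H_j$ be the
restriction of $\Pi_{j-1}\otimes\openone$. It is a contraction. Moving the leg $H_j$ to the other side
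gives a map $\Gamma_j^\circ:E_j\otimes H_j^*\to E_{j-1}$. Since $\Pi_j\le e^{h_j+\Delta}\rho_j$, this map
satisfies
\be
\Gamma_j^\circ\Gamma_j^{\circ\dagger}=\Pi_{j-1}(\Tr_{H_j}\Pi_j)\Pi_{j-1}
\le e^{h_j+\Delta}\,\Pi_{j-1}\rho_{j-1}\Pi_{j-1}\le e^{h_j-h_{j-1}+2\Delta}\,\openone\,.
\ee
Now view $\omega'$ as a map from $B$ and the inputs outside $Y$ to $A$ and the inputs in $Y$. It is a
composition of the following maps, each tensored with an identity. The first is $\Pi_K\omega$, viewed as a
map from $B$ to $E_K$, whose squared norm is at most $e^{-h_K+\Delta}$. Then, for $j=K,\dots,-K+1$, we
apply $\Gamma_j$ if segment $j$ is in $Y$ and $\Gamma_j^\circ$ if it is not. Multiplying the norms gives
the first inequality in Eq.~\eqref{coarse}, since $(4K+1)\Delta=k$. The second holds because the positive
increments of $h_j$ add up to $h_K-h_0$.

\subsection{Removal of the auxiliary layers}

Let $G$ be the operator that corresponds to $\omega'$. Our approximation to $V$ is $V''=GV_0^\dagger$, and
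we call the corresponding vector $\omega''$. Let $Y$ be a set with $p$ walls that appears in
Eq.~\eqref{weights}. We claim that
\be\label{fine}
\|\omega''\|_Y^2\le\begin{cases}e^{k}q^{-L/2}&p=0\,,\\ q^{kp}e^{k-h_0}&p\ge1\,.\end{cases}
\ee
For $p=0$ the unitary $V_0^\dagger$ acts on one side of the division, and the first inequality in
Eq.~\eqref{coarse} gives the claim.

For $p\ge1$ we use two observations. A layer of gates on the inputs does not change $\|\cdot\|_Y$ if none
of its gates lies on a wall. Moving one site across the division increases $\|\cdot\|_Y^2$ by a factor of
at most $q$, because $\|\sum_{n=1}^qN_nN_n^\dagger\|\le q\,\|\sum_{n=1}^qN_n^\dagger N_n\|$ for any matrices
$N_n$.

Initially no wall lies on a gate of the outermost layer of $V_0^\dagger$. We remove this layer and then
shift every wall by one step, in a direction of our choice, so that no wall lies on a gate of the next
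layer. Walls that coincide cancel in the boundary of $Y$, but we continue to follow them separately. After
$k$ rounds all of $V_0^\dagger$ has been removed, at a cost of at most $q^{kp}$. Each wall starts at a
distance from the nearest multiple of $2k$ that is at most $k$ and has the parity of $k$. We can therefore
steer it to that multiple without leaving the chain. The final set is a union of segments, and
Eq.~\eqref{coarse} gives Eq.~\eqref{fine}.

\subsection{Evaluation of the purity}

Let $\psi''=V''\phi$, and let $\rho''$ be its reduced density matrix on $A$, without normalisation. The
state $\phi$ is independent of $V$ and $V''$, and its average density matrix is maximally mixed. Hence
$\langle\|\psi-\psi''\|^2\rangle=\langle\|\omega-\omega'\|^2\rangle\le R_k$.

Since $\|\omega''\|\le1$, the expression \eqref{oppurity} for $V''$ is at most $\|\omega''\|_Y^2$.
Averaging over $\phi$ with Eq.~\eqref{weights}, and using Eq.~\eqref{fine}, gives
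\be
\big\langle\Tr\rho''^2\big\rangle\le2e^k\Big[q^{-L/2}+e^{-h_0}\sum_{p\ge1}(L\beta^\ell q^k)^p\Big]\,.
\ee
Because $\beta\le q^{-1/4}$ and $\ell\ge8k$, the ratio of this series is at most $L2^{-k}$, which is below
$1/2$ for large $T$. The series is then at most twice its first term. With $\beta\le2/q$ and
$(K-1)k+\ell=T$ we obtain
\be
\big\langle\Tr\rho''^2\big\rangle\le q^{-T}e^k\big[2+4L\,2^\ell e^{\sigma T}\big]
\le q^{-T}e^{(\sigma+7/K)T}\,.
\ee
The last step uses $k\le T/K$ and $1+8\ln2<7$. It holds for $T$ beyond a threshold that depends only on $K$.

Finally, let $Q$ project onto the eigenvalues of $\rho_A$ that exceed $q^{-T}e^{sT}$. Its rank is at most
$q^Te^{-sT}$, so $\|Q\psi''\|^2\le(q^Te^{-sT}\Tr\rho''^2)^{1/2}$ by the Cauchy--Schwarz inequality. Therefore
\be\label{final}
\PP[\xi_T>sT]=\big\langle\|Q\psi\|^2\big\rangle\le2R_k+2e^{-(s-\sigma-7/K)T/2}\,.
\ee
This inequality passes to $q=\infty$ by weak convergence, since the event on the left is open and the events
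in $R_k$ are closed. At fixed $q$, and at $q=\infty$, Eq.~\eqref{aep} shows that $R_k\to0$ as $T\to\infty$.
The last term in Eq.~\eqref{final} also tends to zero, and Lemma~\ref{lem2} is proved.

\end{document}
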